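# The Price of Not Knowing the Victims in Cooperative Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a cooperative team of $N$ agents in which an adversary controls an unknown set of at most $f$ victims. We ask how much max–min value the team loses compared with a team that is told who the victims are. The model is known, states are observable, and agents move simultaneously. Let $T$ be the effective horizon, and let $H$ bound the spans of the known-victim value functions. When past actions are public, we give a decentralized policy that loses $O(\sqrt{fHT\log T})$ against every history-dependent attack, regardless of the team size. It needs neither a prior nor the value of $f$, and it loses nothing in the absence of an attack. For $2\le f\le N-2$, this bound, capped at $T$, is minimax optimal up to a factor of order $\sqrt{\log T}$. Its main ingredient is a factorization of one bet against the team into bets against individual agents, each of which is fair for a benign agent whatever the others do. We also determine the effect of imperfect monitoring. If each action is published with a fixed probability $q\in(0,1)$, the minimax loss is $q^{-(1/2+o(1))f}\sqrt{HT}$ as $f\to\infty$, in an explicit range of large $N$ and $T$. If no actions are published and $1\le f\le N/3$, it is $\tilde\Theta\big(\min\{T,\sqrt{\binom Nf HT}\}\big)$.

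## 1 Introduction

A team trained by cooperative multi-agent reinforcement learning (c-MARL) may have some of its members taken over during deployment. The right response depends on which members these are, and the benign agents are not told.

Existing approaches treat the identity of the victims as a Bayesian type (Li et al., 2024; Kazari & Dán, 2026). For several victims, Kazari & Dán (2026, Appendix D.5) merge them into one compound agent. They identify the main shortcoming of this approach as a combinatorial explosion, since the prior and the training must cover all $\binom Nf$ victim sets. This raises a basic question: is the explosion a property of the method or of the problem?

It may seem that a team that observes actions can simply wait for each victim to deviate. There are three obstacles.

First, once one victim is exposed, the others generally have to randomize against it. A single action then proves nothing.

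Second, a hidden victim need not deviate at all. It can sample its prescribed policy faithfully and disclose the outcome to an exposed victim before they both move. Its own actions have exactly the prescribed law.

Third, collusion may be visible only in a correlation among all $f$ victims, such as a parity. Searching for such correlations leads back to $\binom Nf$ candidates.

We show that with public actions the team can overcome all three obstacles by keeping a few numbers per agent. It suffices to detect the correlations that reduce the team's value, and these can be charged to individuals. Our contributions are the following. They all assume a known model, observable states and simultaneous moves.

(1) We introduce the blame-and-suspend team policy (BLAST). With public actions, it attains the known-victim max–min value of every victim set $B$ up to $O(\sqrt{|B|HT\log T})$. It is therefore near-optimal for every prior over victim sets at once. Until a benign agent is falsely suspended, an event whose probability we bound, it solves at most $|B|+1$ known-victim games.

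(2) We determine the minimax loss when each action is published with probability $q$. The losses below are capped at $T$, and Theorem 4.3 gives the precise statements.

| Monitoring | Minimax loss | Range |
|---|---|---|
| $q=1$ | $\sqrt{fHT}$, up to $O(\sqrt{\log T})$ | $2\le f\le N-2$ |
| fixed $0<q<1$ | $q^{-(1/2+o(1))f}\sqrt{HT}$ | $f\to\infty$, with $N,T$ as in Theorem 4.3 |
| $q=0$ | $\sqrt{\binom Nf HT}$, up to $O(\sqrt{\log T})$ | $1\le f\le N/3$ |

Thus the explosion disappears under exact monitoring and is unavoidable without monitoring. Missing any fixed fraction of the actions already makes the loss exponential in $f$.

(3) With public actions, we also treat irreversible games and victims that are chosen during play. Secret takeovers cost the team only $\tilde O(\sigma\sqrt{fT}+f\sigma+1)$ more than announced ones, where $\sigma$ is the largest influence of a single step on the value.

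**Related Work:** Li et al. (2024) and Kazari & Dán (2026) learn policies conditioned on beliefs about the victims. They do not bound the loss relative to a team that knows the victim set. Team max–min problems (von Stengel & Koller, 1997) and learning against the minimax value (Tian et al., 2021; Liu et al., 2026) assume that the opponent's identity is known. Sun & Wang (2026) study online learning with an unknown Byzantine set. Their team is centralized, and the victims overwrite its planned action after seeing it, so that a deterministic policy is optimal. The leakage of private randomness, which drives our results for $q>0$, does not arise there.

The closest work on attribution is by Alon et al. (2024), who show that an observer can identify a single player whose deviation makes a group miss a likely target. King & Saia (2016) and Huang et al. (2024) use statistical tests to expose coalitions that bias the shared coin in Byzantine agreement. Our method combines three existing ideas: player elimination (Hirt et al., 2000), testing by betting (Ville, 1939; Shafer, 2021), and the agent-by-agent advantage decomposition (Kuba et al., 2022), which we use in multiplicative form. Our lower bounds combine additive secret sharing with the change-of-measure argument of Auer et al. (2002). To our knowledge, the resulting rates for $q>0$ are new. The case $q=0$ follows by bandit arguments and completes the comparison.

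## 2 Model and Problem Formulation

### 2.1 C-MARL Model

The game has agents $\mathcal N=\{1,\dots,N\}$, a finite state set $\mathcal S$, finite action sets $\mathcal A^i$, a reward $R(s,\mathbf a)\in[0,1]$, a transition kernel $P$ and an initial state $s_0$. The discount factor is $\gamma=1-1/T$, with $T\ge2$. We write $r_t=R(s_t,\mathbf a_t)$.

States and rewards are public. After step $t$, the actions of a random set $O_t\subseteq\mathcal N$ are published. Each agent belongs to $O_t$ with probability $q$, independently of the other agents, of the past, and of the current actions and transition.

A team policy $\boldsymbol\pi$ assigns to each agent a distribution over its actions, as a function of the public history and its own past actions. Agents sample from these distributions independently and simultaneously.

### 2.2 Threat Model and the Known-Victim Game

The adversary controls a fixed set $B\subseteq\mathcal N$ of victims. All other agents are *benign*. The adversary knows $\boldsymbol\pi$ and sees the entire past, including unpublished actions. Its policy $\rho$ may correlate the victims' actions arbitrarily, but it cannot see the current actions of the benign agents. We make no assumption about its objective. The team's value is $V^{\boldsymbol\pi,\rho}=\mathbb E\sum_t\gamma^tr_t$.

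For $E\subseteq\mathcal N$ and a function $Q(s,\mathbf a)$, let

$$\operatorname{val}_E[Q](s)=\max_{x\in\prod_{i\notin E}\Delta(\mathcal A^i)}\ \min_{\mathbf a^E}\ \mathbb E_{\mathbf a^{-E}\sim x}\,Q(s,\mathbf a).$$

By the contraction argument of Shapley (1953), there is a unique solution to

$$V_E=\operatorname{val}_E[Q_E],\qquad Q_E(s,\mathbf a)=R(s,\mathbf a)+\gamma\sum_{s'}P(s'|s,\mathbf a)V_E(s').\tag{1}$$

Let $\boldsymbol\pi_E(s)$ be a maximizer in (1), with $\boldsymbol\pi_\emptyset$ chosen deterministic. Then

$$\mathbb E_{\mathbf a^{-E}\sim\boldsymbol\pi_E(s)}\,Q_E(s,\mathbf a)\ge V_E(s)\qquad\text{for all }s\text{ and }\mathbf a^E.\tag{2}$$

The function $V_E$ is the max–min value when the victims are known to be $E$. Indeed, $\boldsymbol\pi_E$ guarantees it by (2). Conversely, the adversary holds any team policy to $V_E$ by choosing, at each step, a minimizer against the current product distribution. Note that $0\le V_B\le V_E\le T$ whenever $E\subseteq B$.

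We let $H\ge1$ be a known bound on the spans,

$$\max_sV_E(s)-\min_sV_E(s)\le H\qquad\text{for all }E,$$

and we write $\bar H=H+2$. For example, a task that restarts from $s_0$ every $H$ steps satisfies this bound (Appendix A.6).

### 2.3 Problem Statement

**Definition 2.1.** *The loss of $\boldsymbol\pi$ against the victim set $B$ is*

$$\mathcal L_B(\boldsymbol\pi)=V_B(s_0)-\inf_\rho V^{\boldsymbol\pi,\rho},$$

*where $\rho$ ranges over the adversaries that control $B$. The price of not knowing the victims is*

$$\operatorname{Price}_q(N,f,H,T)=\sup_{\text{games}}\ \inf_{\boldsymbol\pi}\ \max_{|B|\le f}\mathcal L_B(\boldsymbol\pi),$$

*where the supremum is over all games with the given parameters.*

The benchmark depends on the actual set $B$, so a policy that merely protects against the most damaging set can have a large loss. The benchmark is a max–min value. We do not ask the team to best respond to a mild attack.

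## 3 Blame-and-Suspend Team Policy (BLAST)

The team maintains a public set $E_t$ of suspended agents and plays $\boldsymbol\pi_{E_t}$. Suspension removes nobody from the game. It only means that the team stops relying on that agent. As long as $E_t\subseteq B$, the value $V_{E_t}$ that the team aims for is at least the benchmark. The task is to turn any shortfall into evidence against a particular victim.

### 3.1 Multiplicative Blame

Consider a step with suspended set $E$, in which every agent $i\notin E$ is asked to sample from $x^i$. Let $F$ be a positive function of the joint action, fixed before the step. For $D\supseteq E$, define

$$F_D=\mathbb E_{\tilde{\mathbf a}^{-D}\sim x}\,F(\mathbf a^D,\tilde{\mathbf a}^{-D}).$$

This keeps the actions actually taken in $D$ and redraws all others as prescribed. Suppose that the published set $O$ contains $E$. Let $D_i=E\cup\{j\in O:j\le i\}$, and define the *blame* of agent $i$ as

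$$Z^i=F_{D_i}/F_{D_{i-1}}.\tag{3}$$

Blame depends only on public information, and it equals one unless $i\in O\setminus E$. Below, $\mathcal F_t$ denotes everything that has happened before the actions of step $t$ are drawn.

**Proposition 3.1.** *Suppose that every benign agent outside $E$ samples as prescribed. Then:*

*(i) $\prod_iZ^i=F_O/F_E$.*

*(ii) Every benign agent $i$ satisfies $\mathbb E[Z^i\mid\mathcal F_t,O,\mathbf a^{-i}]=1$.*

*(iii) If $E\subseteq B\subseteq O$, then*

$$\mathbb E\Big[\sum_{i\in B}\log Z^i\,\Big|\,\mathcal F_t,O\Big]\ge\mathbb E\big[\log F(\mathbf a)-\log F_E\mid\mathcal F_t\big].$$

All proofs are in Appendix A. To interpret the result, think of $F$ as the payout of a bet that the team will do badly. By (ii), the bet against a benign agent is fair, however the victims behave. By (iii), the expected logarithmic winnings of the whole bet are charged to the victims. This includes victims that only leak their randomness.

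### 3.2 The Policy and Its Guarantee

Let $m_E=1+\max_sV_E(s)$. For a stake $0<\eta\le1/\bar H$, the bet at state $s$ is

$$F(\mathbf a)=1+\eta\big(m_E-Q_E(s,\mathbf a)\big)\in[1,2].\tag{4}$$

A *ledger* is a pair $(C,\eta)$, where $\eta\in\{2^{-j}/\bar H:0\le j\le\lceil\log_2T\rceil\}$ and $C$ belongs to a family $\mathcal C$ of sets of agents. If $q=1$, we take $\mathcal C=\{\emptyset\}$. If $0<q<1$, we take all sets of size $f$. Let $J$ be the number of ledgers, and put

$$\bar w=4JT^2,\qquad\Lambda=\log(2\bar w).$$

In every ledger, each agent has a score $W^i$ that starts at one. Starting with $E_0=\emptyset$, BLAST repeats the following steps.

1. Each agent $i\notin E_t$ samples from $\pi^i_{E_t}(s_t)$. Suspended benign agents play a fixed action.
2. In every ledger $(C,\eta)$ with $C\cup E_t\subseteq O_t$, each score $W^i$ is multiplied by the blame (3) for the bet (4).
3. Every agent whose score is at least $\bar w$ in some ledger is suspended permanently.

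Each agent can compute the scores by itself, so no communication is needed.

**Theorem 3.2.** *Let $0<q\le1$. BLAST has $\mathcal L_\emptyset=0$, and every $B$ with $|B|\le f$ satisfies*

$$\mathcal L_B\le7\sqrt{q^{-f}\,|B|\,\bar H\,T\,\Lambda}.\tag{5}$$

*The probability that a benign agent is suspended during the first $n$ steps is at most $(|B|\Lambda+n)/(2T^2)$. In particular:*

*(a) If $q=1$, the policy does not depend on $f$, and $\mathcal L_B=O(\sqrt{|B|HT\log T})$ for every $B\subseteq\mathcal N$.*

*(b) If $0<q<1$, then $\mathcal L_B=O\big(fq^{-f/2}\sqrt{HT\log(NT)}\big)$ for $|B|\le f$.*

The bound in (a) does not involve the number of agents, states or actions. Each step requires $N+1$ conditional expectations of $Q_{E_t}$ and $O(N\log T)$ score updates. In case (b), the number of ledgers is larger by a factor $\binom Nf$. In both cases, at most $|B|+1$ known-victim games are solved before the first false suspension.

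The theorem is a reduction, and it does not make the known-victim game easier to solve. However, it does not need exact solutions. For $B\ne\emptyset$, the proof applies to any stationary product policies and functions $V_E:\mathcal S\to[0,T]$ that satisfy (2) and the span bound. The benchmark is then $\min_{E\subseteq B}V_E(s_0)$.

Now let $b$ be a prior over victim sets, and consider the Bayesian robust objective

$$\mathcal J_b(\boldsymbol\pi)=\mathbb E_{B\sim b}\big[\inf_\rho V^{\boldsymbol\pi,\rho}\big].$$

This is the ex ante objective of the multiple-victim game of Kazari & Dán (2026), with one worst-case type for each victim set. No policy exceeds $\mathbb E_bV_B(s_0)$, so Theorem 3.2 and Jensen's inequality give the following.

**Corollary 3.3.** *If $q=1$, then for every prior $b$, BLAST is within $7\sqrt{\mathbb E_b[|B|]\,\bar HT\Lambda}$ of $\sup_{\boldsymbol\pi}\mathcal J_b(\boldsymbol\pi)$.*

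### 3.3 Hidden Actions

When no actions are published, the team can still test the victim sets one at a time, starting with the most optimistic one.

**Proposition 3.4.** *Let $M=\sum_{j\le f}\binom Nj$. For every $q\in[0,1]$, there is a policy with $\mathcal L_B\le4\sqrt{M\bar HT\log(2T)}$ for all $|B|\le f$.*

### 3.4 Irreversible Games and Adaptive Takeovers

If mistakes have permanent consequences, then $H$ can be of order $T$, and Theorem 4.1 shows that $V_B$ can be out of reach. Blame still limits what the adversary gains from secrecy.

In this subsection only, the adversary may choose its victims during play. Before step $t$, it selects $B_t\supseteq B_{t-1}$ with $|B_t|\le f$. In the *announced* game, $B_t$ is made public before the agents move. In the *secret* game, it is not. For $|E|\le f$, define by downward induction on $|E|$

$$\tilde V_E(s)=\min\Big\{\operatorname{val}_E[\tilde Q_E](s),\ \min_{E'\supsetneq E,\ |E'|\le f}\tilde V_{E'}(s)\Big\},\qquad\tilde Q_E=R+\gamma P\tilde V_E.\tag{6}$$

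An empty minimum is $+\infty$, and each equation has a unique solution by contraction. Let $\sigma$ be the maximum of $\tilde Q_E(s,\mathbf a)-\tilde Q_E(s,\mathbf a')$ over all arguments.

**Theorem 3.5.** *Let $q=1$, with no assumption on the spans. The max–min value of the announced game is $\tilde V_\emptyset(s_0)$. The max–min value $V_{\rm sec}$ of the secret game satisfies*

$$0\le\tilde V_\emptyset(s_0)-V_{\rm sec}\le\sigma\sqrt{\tfrac12fT\log(NT^2)}+f\sigma+1.$$

For example, consider a system with one working state that fails permanently with an action-dependent probability of order $1/T$ per step. Its span can be of order $T$, whereas $\sigma=O(1)$.

## 4 Lower Bounds

Throughout this section, $H$ is an integer with $3\le H\le T$.

### 4.1 The Informant Game

Our lower bounds for $q>0$ come from one family of games. Fix integers $1\le k<f$ and $\ell\ge1$. There are a *leader*, $f-k$ *guessers*, and a *pool* of $k+\ell$ agents. Any further agents have no effect. Play consists of rounds of $H$ steps.

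1. In the first step, the leader shields a set $X$ of $k$ pool agents. The next state records $X$. The unshielded pool agents are labeled by $\mathbb Z_\ell$ in increasing order.
2. In the second step, every pool agent chooses a bit and every guesser chooses an element of $\mathbb Z_\ell\times\mathbb Z_2$. Let $(j,g)$ be the sum of the guessers' choices. The team wins if $g$ differs from the bit of the unshielded agent $j$. The next state records only whether the team won.
3. Each of the remaining $H-2$ steps pays one after a win. All other rewards are zero.

The victims will be the guessers together with an unknown set of $k$ *informants* in the pool. The informants follow the team policy exactly, but they disclose their bits to the guessers. Because the guessers split $(j,g)$ into random shares, the target of a guess is seen only when all their actions are published.

**Theorem 4.1.** *For $q\in[0,1]$, $1\le k<f$, $\ell\ge1$ and $N\ge f+\ell+1$,*

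$$\operatorname{Price}_q\ge\frac1{700}\min\left\{\frac T\ell,\ \sqrt{\frac{HT}{(\ell-1)q^{f-k}+\binom{k+\ell}{k}^{-1}}}\right\}.\tag{7}$$

Without monitoring, a simpler game gives the full binomial coefficient.

**Proposition 4.2.** *For $1\le f\le N-2$, we have $\operatorname{Price}_0\ge\frac1{700}\min\big\{T,\sqrt{\binom{N-1}{f}HT}\big\}$.*

### 4.2 The Price in the Three Regimes

**Theorem 4.3.** *There are absolute constants $c_1,c_2>0$ such that the following hold.*

*(a) If $2\le f\le N-2$, then*

$$c_1\min\{T,\sqrt{fHT}\}\le\operatorname{Price}_1\le c_2\min\{T,\sqrt{fHT\log T}\}.$$

*(b) Fix $q\in(0,1)$. Let $f\to\infty$ with $N\ge f^2+f+1$, $T\ge Hf^2q^{-f}$ and $\log(NT)=e^{o(f)}$. Then*

$$\operatorname{Price}_q=q^{-(1/2+o(1))f}\sqrt{HT}.$$

*(c) If $1\le f\le N/3$, then*

$$c_1\min\Big\{T,\sqrt{\tbinom NfHT}\Big\}\le\operatorname{Price}_0\le c_2\min\Big\{T,\sqrt{\tbinom NfHT\log T}\Big\}.$$

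*(d) Let $q$ depend on $f$, and let $f\to\infty$. If $1-q=O(\log f/f)$, then $\operatorname{Price}_q\le f^{O(1)}\sqrt{HT\log(NT)}$. If $1-q=\omega(\log f/f)$, $N\ge2f$ and $T\ge H2^f$, then $\operatorname{Price}_q\ge f^{\omega(1)}\sqrt{HT}$.*

Part (d) says how reliable the monitoring must be. The dependence on $f$ stops being polynomial when the fraction of missed actions exceeds the order $\log f/f$.

## 5 Conclusion

In cooperative Markov games with a known model and observable states, the cost of not knowing the victims is governed by how well actions are monitored. With public actions, the loss grows as the square root of the number of victims and does not depend on the team size. It becomes exponential in $f$ when a fixed fraction of the actions is missed, and combinatorial when all of them are. Three questions remain open: whether the factor $\sqrt{\log T}$ can be removed, whether the $\binom Nf$ ledgers are computationally necessary for $q<1$, and what can be guaranteed when states are only partially observed.

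## References

N. Alon, B. Gunby, X. He, E. Shmaya, and E. Solan. Identifying the deviator. *Annals of Applied Probability*, 2024.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

M. Hirt, U. Maurer, and B. Przydatek. Efficient secure multi-party computation. *ASIACRYPT*, 2000.

S.-E. Huang, S. Pettie, and L. Zhu. Byzantine agreement with optimal resilience via statistical fraud detection. *Journal of the ACM*, 2024.

K. Kazari and G. Dán. Bayesian robust cooperative multi-agent reinforcement learning against unknown adversaries. 2026.

V. King and J. Saia. Byzantine agreement in expected polynomial time. *Journal of the ACM*, 2016.

J. G. Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. *ICLR*, 2022.

S. Li et al. Byzantine robust cooperative multi-agent reinforcement learning as a Bayesian game. *ICLR*, 2024.

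J. Liu, H. Luo, L. J. Ratliff, and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

G. Shafer. Testing by betting: A strategy for statistical and scientific communication. *Journal of the Royal Statistical Society A*, 2021.

L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 1953.

X. Sun and Y. Wang. Online security learning in cooperative multi-agent systems under hidden Byzantine attacks. arXiv:2608.06520, 2026.

Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. *ICML*, 2021.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

B. von Stengel and D. Koller. Team-maxmin equilibria. *Games and Economic Behavior*, 1997.

## Appendix A: Proofs

We use Ville's inequality: a nonnegative supermartingale that starts at one ever reaches $w$ with probability at most $1/w$. We also use the following identities, which hold for bounded sequences $(x_t)$ and random times $\tau\le\infty$:

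$$\sum_{t\ge0}\gamma^tx_t=(1-\gamma)\sum_{n\ge0}\gamma^n\sum_{t\le n}x_t,\qquad\mathbb E\gamma^\tau=(1-\gamma)\sum_{n\ge0}\gamma^n\Pr(\tau\le n).\tag{8}$$

By the first identity, an upper bound on all partial sums also bounds the discounted sum. For the second, note that $(1-\gamma)\sum_nn\gamma^n\le T$.

### A.1 Proof of Proposition 3.1

Part (i) follows by telescoping, since $D_0=E$ and $D_N=O$.

For (ii), it suffices to consider $i\in O\setminus E$. Given $\mathcal F_t$, $O$ and $\mathbf a^{-i}$, the action $a^i$ has law $x^i$. Averaging $F_{D_i}$ over this law gives $F_{D_{i-1}}$, which does not depend on $a^i$.

For (iii), part (i) gives

$$\sum_{i\in B}\log Z^i=\log F_O-\log F_E-\sum_{i\notin B}\log Z^i.$$

By (ii) and Jensen's inequality, each $\log Z^i$ with $i\notin B$ has nonpositive conditional expectation. All agents outside $O$ are benign and not suspended, so

$$F_O=\mathbb E[F(\mathbf a)\mid\mathcal F_t,O,\mathbf a^O].$$

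A second application of Jensen's inequality gives $\mathbb E[\log F_O\mid\mathcal F_t,O]\ge\mathbb E[\log F(\mathbf a)\mid\mathcal F_t,O]$. Finally, $O$ is independent of $\mathbf a$ given $\mathcal F_t$. ∎

### A.2 From Bets to Rewards

Fix $0<\eta\le1/\bar H$, and put $\varphi_E(s)=1+\eta(m_E-V_E(s))$. For any sequence of sets $E_t$, define

$$Y_t=\frac{1+\eta\big(m_{E_t}-r_t-\gamma V_{E_t}(s_{t+1})\big)}{\varphi_{E_t}(s_t)}.\tag{9}$$

Since $0\le(1-\gamma)V_E\le1$, we have $0\le m_E-r-\gamma V_E(s')\le H+2$ for all $r\in[0,1]$ and all $s'$. Hence the numerator and the denominator of (9) lie in $[1,2]$. The bet (4) is the conditional expectation of the numerator given $\mathcal F_t$ and $\mathbf a_t$, so it lies in $[1,2]$ as well.

**Lemma A.1.** *Let $v\in[0,T]$ and $\tau\le\infty$. Suppose that $V_{E_t}(s_0)\ge v$ for all $t<\tau$, and that $\{t:t<\tau\}$ splits into at most $\nu$ intervals on which $E_t$ is constant. Then, on every trajectory,*

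$$v-\sum_{t\ge0}\gamma^tr_t\le\frac1\eta\sum_{t<\tau}\gamma^t\log Y_t+\eta\bar HT+\nu(H+1)+H+T\gamma^\tau.$$

*Proof.* Let $u_t=(1-\gamma)V_{E_t}(s_{t+1})-r_t\in[-1,1]$ and $\varphi'=\varphi_{E_t}(s_{t+1})$. The numerator of (9) equals $\varphi'+\eta u_t$.

We have $1\le\varphi'\le1+\eta(H+1)$ and $\eta\le1/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\log\Big(1+\frac{\eta u_t}{\varphi'}\Big)\ge\frac{\eta u_t}{\varphi'}-\eta^2\ge\eta u_t-\eta^2\bar H.$$

Put $\psi_E=\eta^{-1}\log\varphi_E\in[0,H+1]$. Since $\psi_E\ge\gamma\psi_E$, we obtain

$$u_t\le\eta^{-1}\log Y_t+\eta\bar H+\psi_{E_t}(s_t)-\gamma\psi_{E_t}(s_{t+1}).$$

Multiply by $\gamma^t$ and sum over $t<\tau$. On each of the $\nu$ intervals, the last two terms telescope to at most $H+1$.

It remains to compare $u_t$ with $v/T-r_t$. For $t<\tau$, the span bound gives $v/T-r_t\le u_t+H/T$. For $t\ge\tau$, we have $v/T-r_t\le1$. Summing these bounds with weights $\gamma^t$ proves the lemma. ∎

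### A.3 Proof of Theorem 3.2

If $B=\emptyset$, all agents follow the deterministic policy $\boldsymbol\pi_\emptyset$. Every blame equals one, nobody is suspended, and the loss is zero.

Now fix $B$ with $k=|B|\ge1$, and fix any adversary. Let $\tau$ be the first $t$ with $E_t\not\subseteq B$, and let $W^i_t$ denote a score before step $t$. Each update multiplies a score by at most two, and the scores of a suspended agent no longer change. Therefore, in every ledger,

$$\log W^i_t\le\Lambda\qquad\text{for all }i\text{ and }t.\tag{10}$$

*Step 1: false suspensions.* Fix a ledger. By Proposition 3.1(ii), $\mathbb EW^i_n=1$ for every benign $i$. By Proposition 3.1(i), $\sum_{i\in\mathcal N}\log W^i_n\ge-n\log2$.

Consider the function $h(w)=w-1-\log w\ge0$. Using (10) for the victims, we get

$$\sum_{i\notin B}\mathbb E\,h(W^i_n)=-\mathbb E\sum_{i\notin B}\log W^i_n\le k\Lambda+n.$$

For $w\ge\bar w\ge6$, we have $h(w)\ge\bar w/2$. If $\tau\le n$, then some benign agent has $W^i_n\ge\bar w$ in some ledger. Markov's inequality and a sum over the $J$ ledgers give

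$$\Pr(\tau\le n)\le\frac{2J(k\Lambda+n)}{\bar w}=\frac{k\Lambda+n}{2T^2}.$$

This is the stated probability bound. By (8),

$$T\,\mathbb E\gamma^\tau\le\frac{k\Lambda+T}{2T}.\tag{11}$$

*Step 2: the shortfall is charged to the victims.* If $q=1$, take $C=\emptyset$. Otherwise, take any $C\in\mathcal C$ that contains $B$. Fix a stake $\eta$ on the grid. In the ledger $(C,\eta)$, let

$$\xi_t=\sum_{i\in B}\log\big(W^i_{t+1}/W^i_t\big).$$

Suppose that $t<\tau$, so that $E_t\subseteq B$. Then this ledger is updated with probability $q^f$, and whenever it is updated we have $E_t\subseteq B\subseteq O_t$.

By (2), $F_{E_t}\le\varphi_{E_t}(s_t)$. Moreover, $F(\mathbf a_t)$ is the conditional expectation of the numerator of (9). Proposition 3.1(iii) and Jensen's inequality therefore give, on $\{t<\tau\}$,

$$\mathbb E[\xi_t\mid\mathcal F_t]\ge q^f\,\mathbb E\big[\log F(\mathbf a_t)-\log\varphi_{E_t}(s_t)\mid\mathcal F_t\big]\ge q^f\,\mathbb E[\log Y_t\mid\mathcal F_t].$$

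By (10), the partial sums of $\xi_t\mathbf 1\{t<\tau\}$ are at most $k\Lambda$. Hence (8) yields

$$\mathbb E\sum_{t<\tau}\gamma^t\log Y_t\le q^{-f}k\Lambda.$$

Before $\tau$, the increasing sequence $E_t$ takes at most $k+1$ values, and $V_{E_t}(s_0)\ge V_B(s_0)$. Lemma A.1 gives

$$V_B(s_0)-V^{\boldsymbol\pi,\rho}\le\frac{q^{-f}k\Lambda}{\eta}+\eta\bar HT+3k\bar H+T\,\mathbb E\gamma^\tau.\tag{12}$$

*Step 3: choice of the stake.* Let $L=\sqrt{q^{-f}k\bar HT\Lambda}\ge1$. If $L\ge T$, then (5) is trivial.

Suppose that $L<T$. Then $k\bar H\Lambda<T$, and $\eta^*=L/(\bar HT)$ lies in $[1/(\bar HT),1/\bar H]$. The grid contains a stake in $[\eta^*/2,\eta^*]$, and for this stake the first two terms of (12) sum to at most $3L$. The third term is at most $3L$, because $k\bar H\le\sqrt{k\bar HT}$. The last term is at most one by (11). The total is at most $7L$. ∎

### A.4 Proof of Proposition 3.4

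Let $L=\sqrt{M\bar HT\log(2T)}$. We may assume that $L<T$. Put $\eta=L/(\bar HT)$.

List the sets of size at most $f$ in nonincreasing order of $V_E(s_0)$, and devote one phase to each. In the phase of $E$, the team plays $\boldsymbol\pi_E$, and benign members of $E$ play a fixed action. The phase ends when the product of the public quantities $Y_t$ over that phase reaches $T$. If the list is exhausted, play is arbitrary.

Let $\tau$ be the time at which the phase of the true set $B$ ends, with $\tau=\infty$ if this never happens. During that phase, $\mathbb E[Y_t\mid\mathcal F_t]\le1$ by (2). Ville's inequality gives $\Pr(\tau<\infty)\le1/T$.

Before $\tau$, there are at most $M$ phases, all with $V_E(s_0)\ge V_B(s_0)$. The partial sums of $\log Y_t$ are at most $M\log(2T)$. By Lemma A.1 and (8),

$$\mathcal L_B\le\frac{M\log(2T)}\eta+\eta\bar HT+M(H+1)+H+1\le2L+2M\bar H\le4L.\qquad∎$$

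### A.5 Proof of Theorem 3.5

*The announced game.* By (6), $\tilde V_E\le\operatorname{val}_E[\tilde Q_E]$, and $\tilde V_E\le\tilde V_{E'}$ for $E\subseteq E'$. The team thus guarantees $\tilde V_\emptyset(s_0)$ by playing a maximizer in $\operatorname{val}_{B_t}[\tilde Q_{B_t}](s_t)$.

Conversely, at state $s$ with current victims $E$, let the adversary move to a maximal $E'\supseteq E$ with $|E'|\le f$ and $\tilde V_{E'}(s)=\tilde V_E(s)$. By maximality, $\tilde V_{E'}(s)=\operatorname{val}_{E'}[\tilde Q_{E'}](s)$. The adversary then plays a minimizer against the product distribution of the benign agents. This holds the team to $\tilde V_\emptyset(s_0)$ in both games.

*A policy for the secret game.* If $\sigma=0$, then $\tilde Q_\emptyset(s,\mathbf a)\ge\tilde V_\emptyset(s)$ for all $s$ and $\mathbf a$, and every policy suffices. So assume that $\sigma>0$.

With suspended set $E$, the team plays a maximizer in $\operatorname{val}_E[\tilde Q_E]$ and computes blame for the bet $F=\exp(-\eta\tilde Q_E(s,\cdot))$. Scores start at one and are updated by

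$$W^i\leftarrow\max\{W^i,1\}\,Z^i.$$

A score is therefore the largest product of consecutive blames that ends at the latest step. An agent is suspended when its score reaches $\bar w=NT^2$. If more than $f$ agents are suspended, play is arbitrary.

*False suspensions.* Let $\tau$ be the first time $t+1$ such that an agent outside $B_t$ is suspended after step $t$. We include $B_t$ in $\mathcal F_t$. For each agent and each starting time, the product of its blames, stopped at its takeover or at $\tau$, is a martingale by Proposition 3.1(ii). Ville's inequality gives $\Pr(\tau\le n)\le Nn/\bar w$. By (8), $T\,\mathbb E\gamma^\tau\le1$.

*The shortfall.* For $t<\tau$, we have $E_t\subseteq B_t$. Hoeffding's lemma gives

$$\log F_{E_t}\le-\eta\tilde V_{E_t}(s_t)+\eta^2\sigma^2/8.$$

By Proposition 3.1(iii),

$$\mathbb E\Big[\sum_{i\in B_t}\log Z^i_t\,\Big|\,\mathcal F_t\Big]\ge\eta\,\mathbb E\big[\tilde V_{E_t}(s_t)-r_t-\gamma\tilde V_{E_t}(s_{t+1})\mid\mathcal F_t\big]-\frac{\eta^2\sigma^2}8.$$

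Each blame is at most $e^{\eta\sigma}$. Hence, for each victim, the partial sums of $\log Z^i_t$ from its takeover onward are at most $\log\bar w+\eta\sigma$.

Multiply the last display by $\gamma^t$ and sum over $t<\tau$. Since $\tilde V_E$ is nondecreasing in $E$, telescoping gives

$$\sum_{t<\tau}\gamma^t\big(\tilde V_{E_t}(s_t)-r_t-\gamma\tilde V_{E_t}(s_{t+1})\big)\ge\tilde V_\emptyset(s_0)-\sum_{t\ge0}\gamma^tr_t-T\gamma^\tau.$$

Using (8), we conclude that

$$\tilde V_\emptyset(s_0)-V^{\boldsymbol\pi,\rho}\le\frac{f\log\bar w}\eta+f\sigma+\frac{\eta\sigma^2T}8+1.$$

Minimizing over $\eta>0$ proves the theorem. ∎

### A.6 Proof of Theorem 4.1

*Step 1: spans and weights.* Consider any game that returns to $s_0$ every $H$ steps, with the position in the round recorded in the state. Fix $E$, and put $v=V_E(s_0)/T\in[0,1]$. If $d<H$ steps remain from $s$ until the return, then

$$V_E(s)-V_E(s_0)=\mathbb E\sum_{t<d}\gamma^t(r_t-v)\in[-Hv,\,H(1-v)],$$

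where the expectation is under $\boldsymbol\pi_E$ and a minimizing response. Thus the span is at most $H$.

A win in round $u\ge0$ is worth $\omega_u=\gamma^{uH}\sum_{t=2}^{H-1}\gamma^t$. Let $n=\lfloor T/H\rfloor\ge T/(2H)$. Since $\gamma^T\ge1/4$, we have $\omega_u\ge(H-2)/4\ge H/12$ for all $u<n$.

*Step 2: the attacks.* Put

$$M=\binom{k+\ell}k\ge2,\qquad\beta=(\ell-1)q^{f-k},\qquad\epsilon=\min\Big\{\frac1{4\ell},\ \sqrt{\frac H{48T(\beta+1/M)}}\Big\}.$$

For a set $I$ of $k$ pool agents, let $B_I$ consist of $I$ and the guessers. A team that knows $I$ can shield it and let the other pool agents choose uniform bits. It then wins each round with probability $1/2$, so $V_{B_I}(s_0)\ge\frac12\sum_u\omega_u$.

Fix a team policy, and define the attack $\rho_I$ as follows. The agents in $I$ follow the team policy. The guessers play a fixed action, except in the second step of a round. In that step, they draw $j$ uniformly and let $g$ equal the bit of the unshielded agent $j$ with probability $\frac12+\delta_j$. Their actions are uniform subject to having the sum $(j,g)$. The biases are:

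- If $X=I$, all $\delta_j$ are zero.
- If $X\ne I$, then $\delta_j=\ell\epsilon$ for the first unshielded member of $I$, and $\delta_j=0$ otherwise.

This attack is admissible. When $\delta_j=0$, the guess is an independent uniform bit. When $\delta_j\ne0$, it uses only the bit of a victim.

Given the past and the pool's bits, the team wins with probability $\frac12-\epsilon\mathbf 1\{X\ne I\}$. Let $n_I$ count the rounds among the first $n$ in which $X=I$. Then

$$\mathcal L_{B_I}\ge\frac{\epsilon H}{12}\big(n-\mathbb E_I\,n_I\big).\tag{13}$$

*Step 3: information.* The *transcript* of the first $n$ rounds consists of the public history and all actions of the agents who are not guessers. Let $\mathbb P_I$ be its law under $\rho_I$. Let $\mathbb P_0$ be its law when $\delta_j=\epsilon$ for all $j$ and all $X$. This is only a reference law and need not come from an admissible attack.

Given the preceding transcript, the non-guessers' actions and the published set have the same law under all these measures. Only the published shares and the outcome of the second step can contribute to the relative entropy. For Bernoulli laws, we use

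$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le6(x-y)^2\qquad\text{for }y\in[\tfrac14,\tfrac34].$$

Suppose first that some guesser's action is unpublished. Then the published shares are uniform and independent of $(j,g)$, so only the outcome is informative. Its contribution is zero if $X\ne I$, and at most $6\epsilon^2$ if $X=I$.

Suppose next that all guessers' actions are published, which has probability $q^{f-k}$. The contribution is then

$$\frac1\ell\sum_j\mathrm{kl}\big(\tfrac12+\epsilon,\tfrac12+\delta_j\big).$$

If $X=I$, this is at most $6\epsilon^2$. If $X\ne I$, it is at most $\frac6\ell\big((\ell-1)^2+(\ell-1)\big)\epsilon^2=6(\ell-1)\epsilon^2$.

The chain rule now gives

$$D_{\rm KL}(\mathbb P_0\|\mathbb P_I)\le6\epsilon^2\big(\beta n+\mathbb E_0\,n_I\big).\tag{14}$$

*Step 4: averaging.* Since $\sum_In_I=n\le T/H$, the average of (14) over $I$ is at most $6\epsilon^2n(\beta+1/M)\le1/8$. Pinsker's and Jensen's inequalities give

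$$\frac1M\sum_I\frac{\mathbb E_I\,n_I}n\le\frac1M+\frac14\le\frac34.$$

By (13), some $I$ has $\mathcal L_{B_I}\ge\epsilon Hn/48\ge\epsilon T/96$. Since $96\sqrt{48}<700$, this proves (7). ∎

### A.7 Proof of Proposition 4.2

We keep the round structure of Section 4.1. The leader now shields a set $X$ of $f$ of the other $N-1$ agents. In the second step, each of these $N-1$ agents either works or sabotages. If all unshielded agents work, the team wins with probability $1/2$. Otherwise, it loses.

Let $I$ be any of the $M=\binom{N-1}f\ge2$ sets that the leader can shield, and let $I$ be the victim set. By shielding $I$, an informed team obtains $V_I(s_0)\ge\frac12\sum_u\omega_u$.

Define $\epsilon$ as in Appendix A.6, with $\ell=1$ and $\beta=0$. The victims simulate their prescribed policies, using their intended actions as their own action histories. They execute the intended actions with one exception: if $X\ne I$, then with probability $2\epsilon$ all unshielded victims sabotage. The team wins with probability at most $\frac12-\epsilon\mathbf 1\{X\ne I\}$, so (13) holds for the victim set $I$.

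Let the transcript consist of the public history and all intended actions. Under the reference law $\mathbb P_0$, the team wins with probability $\frac12-\epsilon$ if all unshielded agents intend to work, and it loses otherwise. The conditional laws under $\mathbb P_0$ and $\mathbb P_I$ differ only in rounds with $X=I$. Thus (14) holds with $\beta=0$, and Step 4 of Appendix A.6 completes the proof. ∎

### A.8 Proof of Theorem 4.3

The loss never exceeds $T$. The upper bounds in (a), (b) and (d) follow from Theorem 3.2.

(a) Apply Theorem 4.1 with $\ell=1$ and $k=f-1$. The denominator under the square root in (7) equals $1/f$.

(b) Take $\ell=f^2$ and $k=\lceil f\log(1/q)/\log f\rceil=o(f)$. For large $f$, we have $1\le k<f$ and

$$\binom{k+\ell}k\ge(\ell/k)^k\ge f^k\ge q^{-f}.$$

The denominator in (7) is therefore at most $f^2q^{f-k}$. By the assumption on $T$,

$$\operatorname{Price}_q\ge\frac{q^{-(f-k)/2}}{700f}\sqrt{HT}.$$

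(c) For $f\le N/3$, we have $\sum_{j\le f}\binom Nj\le2\binom Nf\le3\binom{N-1}f$. Both bounds follow from Propositions 3.4 and 4.2.

(d) Take $k=\ell=\lfloor f/2\rfloor$, and put $\bar q=\max\{q,1/2\}$. Since $\binom{2k}k\ge2^k$, the denominator in (7) is at most $k\bar q^{\,k}$. Since $T\ge H2^f\ge Hk\bar q^{-k}$,

$$\operatorname{Price}_q\ge\frac{\bar q^{-k/2}}{700\sqrt k}\sqrt{HT}.$$

If $1-q=\omega(\log f/f)$, then $\bar q^{-k/2}\ge e^{(1-\bar q)k/2}=f^{\omega(1)}$. ∎
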